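\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\DL}{\mathcal{ALCHIQ}}
\newcommand{\ALCP}{\mathcal{ALCF^P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}_c}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\con}[1]{\llbracket #1\rrbracket}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\coNEXP}{\textsc{coNExpTime}}

\begin{document}

\title{Finite Model Reasoning for $\DL$\\ with Integers and Ramsey Domains}
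\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Description logics that compare the numeric values of related objects lack the finite model property, so their known algorithms do not tell whether a knowledge base can describe a finite database. We prove that finite satisfiability is decidable for $\DL$ with general TBoxes, ABoxes and comparisons across single role edges, over every concrete domain that has a \emph{Ramsey template}. Such a template has a reduct with the same finite substructures as the domain, and an extremely amenable automorphism group with finitely many, computable, orbits on tuples of each length. Density is not required: the result covers the positive integers with order and divisibility, and finite sets with union and intersection. For finitely bounded homogeneous templates the problem is in \coNEXP, and it is \EXP-complete when the number of registers is fixed. For the integers with order and constants coded in binary, it is \EXP-complete with no bound on the registers. The main tool is a local-global principle for nonnegative solutions of infinite linear systems that are invariant under an extremely amenable group.
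\end{abstract}

\section{Introduction}

Concrete domains let a description logic (DL) say that a child is younger than its parent, or that one set of permissions contains another. Reasoning with general TBoxes over arbitrary models is by now well understood. It is decidable for $\omega$-admissible domains \cite{LM07}, which arise from finitely bounded homogeneous structures \cite{BR22}, and it is in \EXP\ under mild assumptions \cite{BDK24,DG26}. For the integers, which are not $\omega$-admissible, Carapelle and Turhan proved decidability \cite{CT16}, and Labai, Ortiz and \v{S}imkus obtained the optimal \EXP\ bound \cite{LOS20}; see also \cite{DQ25}.

These results rest on infinite, tree-like models. A single axiom with an order comparison can force all models to be infinite \cite[Example~1]{LOS20}. Yet when a knowledge base is a schema or a conceptual model, only finite models matter. Without concrete values, finite model reasoning with inverse roles and number restrictions is done by linear programming, with one unknown for each type of object \cite{Cal96,LST05,PH07}. With concrete values, a type must include the values that the object stores, and the linear program becomes infinite. Replacing values by order types is not enough, because the cycles of a finite model may then be impossible to label.

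In this paper we show that finite satisfiability is nevertheless decidable, for $\DL$ with comparisons across single role edges and for every domain with a Ramsey template (Definition~\ref{def:template}). This condition depends only on the finite substructures of the domain, so it treats dense and discrete domains alike. For finitely bounded homogeneous templates we obtain a \coNEXP\ upper bound, and \EXP-completeness for any fixed number of registers (Theorem~\ref{thm:main}). For the integer domain $\Zc$ of \cite{LOS20} we obtain \EXP-completeness with arbitrarily many registers and all numbers in binary (Theorem~\ref{thm:int}). This also settles finite satisfiability for the logic $\ALCP(\Zc)$ studied there, which has long role paths but no inverse roles.

The central step is a theorem about infinite linear systems with symmetries (Theorem~\ref{thm:lg}). Fix one unknown, and identify all unknowns and equations that look the same relative to its values. This gives a finite \emph{local} system. We prove that a nonnegative solution with finite support exists as soon as some finite set of unknowns provides a local solution for each of its members. The local solutions need not agree with one another. The proof applies a fixed point property of the symmetry group twice, first to orderings of an abelian group and then to its characters. What remains is a game that standard automata techniques can solve.

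\paragraph{Related work}
Our logic is close to Lutz's $\bQ$-$\mathcal{SHIQ}$ \cite{Lutz02}, which was studied over arbitrary models. We know of no earlier decision procedure for finite models in a DL that combines inverse roles, counting, general TBoxes and order comparisons between objects. The translation into linear equations with side conditions on the support follows \cite{Cal96,LST05,PH07}. Our winning condition for the integers is modelled on those of \cite{DD07,LOS20}, and we use their idea of proving it sufficient only on regular objects. A similar idea appears in Boja\'nczyk's work on finite models of the two-way $\mu$-calculus \cite{Boj02}.

Infinite linear programs with symmetries were solved by Ghosh, Hofman and Lasota for values that can only be tested for equality \cite{GHL23}, and by Hofman and Lasota for ordered values when each equation is indexed by one value \cite{HL18}. Extreme amenability has been used to obtain decision procedures for definability \cite{BPT13} and for infinite instances of finite-domain constraint satisfaction problems \cite{KKOT15}. From that work we take the idea of finding an invariant point in a compact space of solutions. The solutions that we need do not form a compact space, so we apply the idea to obstructions instead.

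\section{The $\DL(\cD)$ description logic}

A \emph{concrete domain} $\cD$ is a nonempty relational structure. Equality is always available. Signatures are finite, except for $\Zc$, which is $\bZ$ with $<$ and a predicate ``$=c$'' for each integer $c$. All numbers are coded in binary. We use the register notation of \cite{CT16,LOS20}.

\begin{definition}[Syntax]
A \emph{role} is a role name $r$ or its inverse $r^-$. A \emph{constraint} $\Theta$ is a Boolean combination of atoms of $\cD$ over terms $S^0x$ and $S^1x$, where $x$ ranges over \emph{registers}. Concepts are given by
\[
C ::= B \mid \neg C \mid C\sqcap C \mid \con{\Theta_0} \mid (\geq n\,R.C\con{\Theta}),
\]
where $B$ is a concept name, $R$ is a role, $n\in\bN$, and $\Theta_0$ uses only terms $S^0x$. A \emph{knowledge base} $\cK$ is a finite set of inclusions $C\sqsubseteq C'$ and $R\sqsubseteq R'$, and of assertions $C(a)$, $R(a,b)$ and $\Theta(a,b)$ about individual names $a,b$.
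\end{definition}

\begin{definition}[Semantics]
An interpretation $\cI=(\Delta,\cdot^\cI,\beta)$ is a usual DL interpretation together with a value $\beta(u,x)$ in $\cD$ for each element $u$ and register $x$. A pair $(u,v)$ \emph{satisfies} $\Theta$ if $\Theta$ holds when each $S^0x$ is read as $\beta(u,x)$ and each $S^1x$ as $\beta(v,x)$. An element $u$ belongs to $\con{\Theta_0}$ if $(u,u)$ satisfies $\Theta_0$. It belongs to $(\geq n\,R.C\con{\Theta})$ if there are at least $n$ elements $v\in C^\cI$ such that $(u,v)$ is in $R^\cI$ and satisfies $\Theta$. The assertion $\Theta(a,b)$ holds if $(a^\cI,b^\cI)$ satisfies $\Theta$. The rest is standard. We call $\cK$ \emph{finitely satisfiable} if it has a model with $\Delta$ finite.
\end{definition}

We use the usual abbreviations, such as $\top$, $\exists r.C$, $\forall r.\con{\Theta}$ and $(\leq 1\,r)$. Without loss of generality, $\cK$ mentions at least one register and one individual name. Satisfiability of a concept $C$ w.r.t.\ a TBox is the case of a single assertion $C(a)$.

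\begin{example}
Let $\cK$ consist of $(\exists r.\con{S^0x<S^1x})(a)$ and
\[
\top\sqsubseteq \exists r.\top\sqcap(\leq 1\,r^-)\sqcap\forall r.\con{S^0x\leq S^1x}.
\]
An infinite chain with values $0,1,1,\dots$ is a model, so two values suffice. If the comparisons are dropped, there is a finite model. But $\cK$ is not finitely satisfiable: in a finite model $r$ is a permutation, and $x$ is constant on each of its cycles.
\end{example}

\paragraph{Ramsey templates}
A topological group is \emph{extremely amenable} if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point. Permutation groups carry the topology of pointwise convergence, in which stabilizers of finite tuples are open.

A countable structure is \emph{homogeneous} if every isomorphism between finite substructures extends to an automorphism. It is \emph{finitely bounded} if its signature is finite and relational, and its finite substructures are, up to isomorphism, the finite structures that embed no member of some finite list. It is \emph{Ramsey} if for all finite substructures $F,F'$ there is a finite substructure in which every $2$-colouring of the copies of $F$ is constant within some copy of $F'$. We use two known facts.

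\begin{theorem}\label{thm:known}
\begin{enumerate}
\item The automorphism group of a countable, linearly ordered, homogeneous Ramsey structure in a relational signature is extremely amenable \cite{KPT05}. In particular, so is $\mathrm{Aut}(\bQ,<)$ \cite{Pes98}.
\item Open subgroups of extremely amenable groups are extremely amenable \cite{BPT13}.
\end{enumerate}
\end{theorem}

\begin{definition}[Template]\label{def:template}
A \emph{Ramsey template} for $\cD$ is a countable structure $\fA$, with universe $A$ and automorphism group $G$, such that:
\begin{description}
\item[(T1)] a reduct of $\fA$ has the same finite substructures as $\cD$, up to isomorphism;
\item[(T2)] $G$ is extremely amenable;
\item[(T3)] $G$ has finitely many orbits on each $A^n$, and from $n$ one can compute a table of the orbits of tuples of length at most $n$, which lists the atoms of $\cD$ true in each orbit and the results of permuting, repeating and dropping coordinates.
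\end{description}
The template is \emph{exponential} if the table is computable in time $2^{\mathrm{poly}(n)}$.
\end{definition}

In a finitely bounded homogeneous structure, orbits are quantifier-free types, and these can be listed in exponential time. So every such template is exponential.

\begin{example}
\begin{enumerate}
\item $(\bQ,<)$ is an exponential template for every infinite linear order.
\item Consider the positive integers with $<$ and divisibility. Their finite substructures are exactly the finite partial orders with a linear extension. Indeed, list such an order $\preceq$ as $1,\dots,n$ along its extension, choose primes with $p_i>p_1\cdots p_{i-1}$, and send $i$ to $\prod_{j\preceq i}p_j$. This class is Ramsey \cite{PTW85}, and its homogeneous limit is an exponential template.
\item Consider finite subsets of $\bN$ with the graphs of $\cup$, $\cap$ and $\setminus$. The limit of the naturally ordered finite Boolean algebras has an extremely amenable automorphism group \cite{KPT05}. Its orbits are given by finite ordered algebras with marked generators, so it is a template, though not an exponential one. It is also a template for the positive integers with $\gcd$ and $\mathrm{lcm}$: code a number by its prime power divisors, and a finite set by a product of primes.
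\item Other domains reduce to domains with templates by doubling the registers. Allen's intervals are pairs of rationals. Binary strings with the prefix and lexicographic orders are meets of pairs of distinct leaves in a plane binary tree, and the ordered leaves of such trees form a finitely bounded Ramsey class \cite{Bod15}.
\end{enumerate}
\end{example}

\section{Upper bounds for finite satisfiability}

Fix a template $\fA$ with group $G$. A finite model uses finitely many values in the registers of $\cK$, so by (T1) we may take all values from $A$. We first translate $\cK$ into a linear system, and then show how to solve such systems.

\subsection{From knowledge bases to linear systems}

We write $\bZ^{(X)}$ for the free abelian group with basis $X$, and $G_y$ for the stabilizer of $y$.

\begin{definition}[System]
A \emph{system} $\cS=(X,Y,g,\nu)$ consists of $G$-invariant sets $X,Y\subseteq\Lambda\times A^d$ of \emph{resources} and \emph{variables}, and of equivariant maps $g:Y\to\bZ^{(X)}$ and $\nu:Y\to Y$. Here $\Lambda$ is a finite set of labels, on which $G$ acts trivially. We call $g(y)$ the \emph{effect} of $y$.

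A \emph{solution} is a function $w:Y\to\bN$ with finite support such that
\[
\sum_{y}w(y)g(y)=0,\qquad\text{and}\qquad w(y)>0\ \text{ implies }\ w(\nu(y))>0 .
\]
A variable is \emph{usable} if it is positive in some solution.
\end{definition}

We also view solutions as multisets. They are closed under sums and under the action of $G$, so usability depends only on the orbit of a variable.

Let $\cK$ have $k$ registers and counting subconcepts $E_i=(\geq n_i\,R_i.C_i\con{\Theta_i})$ for $1\leq i\leq m$. Put $N=\max(1,n_1,\dots,n_m)$. We use the following notions.

\begin{itemize}
\item A \emph{type} is a pair $p=(\tau,\bar a)$, where $\bar a\in A^k$ and $\tau$ is a set of subconcepts of $\cK$. The set $\tau$ must respect $\neg$, $\sqcap$ and the concept inclusions, and must contain a subconcept $\con{\Theta_0}$ iff $\bar a$ satisfies $\Theta_0$.
\item An \emph{edge label} is a set $\lambda$ of roles over the role names of $\cK$ such that both $\lambda$ and $\lambda^-=\{R^-\mid R\in\lambda\}$ are closed under the role inclusions.
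\item For types $p=(\tau,\bar a)$ and $p'=(\tau',\bar a')$, the \emph{contribution} $\kappa(p,\lambda,p')\in\{0,1\}^m$ has $1$ in entry $i$ iff $R_i\in\lambda$, $C_i\in\tau'$, and $(\bar a,\bar a')$ satisfies $\Theta_i$.
\item A \emph{counter} is a vector $c\in\{0,\dots,N\}^m$, and $\oplus$ is entrywise addition capped at $N$. The counter $c$ \emph{fits} $p$ if, for all $i$, we have $E_i\in\tau$ iff $c_i\geq n_i$.
\end{itemize}

The system $\cS_\cK$ has two kinds of resources. The resource $\langle p,c\rangle$ stands for an unfinished element of type $p$ with counter $c$. The resource $[p,\kappa]$, for $\kappa\in\{0,1\}^m$, stands for a \emph{loose end} of an edge at an element of type $p$. The variables are:
\[
\begin{array}{lll}
\text{variable}&\text{exists if}&\text{effect}\\ \hline
\mathsf{new}(p)&&\langle p,0\rangle\\
\mathsf{add}(p,c,\kappa)&c\oplus\kappa\neq c&\langle p,c\oplus\kappa\rangle-\langle p,c\rangle+[p,\kappa]\\
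\mathsf{end}(p,c)&c\text{ fits }p&-\langle p,c\rangle\\
\mathsf{extra}(p,c,\kappa)&c\text{ fits }p,\ c\oplus\kappa=c&[p,\kappa]\\
\mathsf{link}(p,\lambda,p')&&-[p,\kappa(p,\lambda,p')]-[p',\kappa(p',\lambda^-,p)]
\end{array}
\]
The map $\nu$ sends $\mathsf{extra}(p,c,\kappa)$ to $\mathsf{end}(p,c)$ and fixes all other variables. Repeating the tuple of values where there is only one type, we get $d=2k$. There are exponentially many labels.

Let $p$ be a type and $\kappa_1,\dots,\kappa_s$ a list of contributions. Put $c_0=0$ and $c_j=c_{j-1}\oplus\kappa_j$, and let $f\geq c_s$ be a counter that fits $p$. The \emph{opening} $O(p,(\kappa_j)_j,f)$ is the multiset that contains $\mathsf{new}(p)$ and, for each $j$, the variable $\mathsf{add}(p,c_{j-1},\kappa_j)$ if $c_j\neq c_{j-1}$, and $\mathsf{extra}(p,f,\kappa_j)$ otherwise. The latter exists because $f\geq c_{j-1}$. The total effect of the opening is $\langle p,c_s\rangle+\sum_j[p,\kappa_j]$.

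\begin{definition}[Core]
A \emph{core} consists of a map from the individual names of $\cK$ onto some set $\{1,\dots,h\}$, types $p_i$, counters $f_i$, and edge labels $\lambda_{ij}=\lambda_{ji}^-$, for $i,j\leq h$. The types and labels must satisfy the assertions of $\cK$. With $\kappa_{ij}=\kappa(p_i,\lambda_{ij},p_j)$ and $b_i=\bigoplus_j\kappa_{ij}$, we also require that $f_i\geq b_i$ and that $f_i$ fits $p_i$. The \emph{parts} of the core form the multiset
\[
\sum_i 2\,O(p_i,(\kappa_{ij})_j,f_i)+\sum_{i,j}\mathsf{link}(p_i,\lambda_{ij},p_j).
\]
\end{definition}

The links cancel the loose ends of the openings, so the parts have total effect $2\sum_i\langle p_i,b_i\rangle$.

\begin{lemma}\label{lem:red}
$\cK$ is finitely satisfiable iff there is a core all of whose parts are usable in $\cS_\cK$.
\end{lemma}

\begin{proof}
Take a finite model with elements $1,\dots,n$, where $1,\dots,h$ are the named ones. Read off the types $p_i$ and labels $\lambda_{ij}$ for all $i,j\leq n$, and put $f_i=\bigoplus_{j\leq n}\kappa_{ij}$. Then $f_i$ fits $p_i$, and
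\[
\sum_{i\leq n}2\big(O(p_i,(\kappa_{ij})_{j\leq n},f_i)+\mathsf{end}(p_i,f_i)\big)+\sum_{i,j\leq n}\mathsf{link}(p_i,\lambda_{ij},p_j)
\]
is a solution. It contains the parts of the core obtained by restricting to $i,j\leq h$.

Conversely, take a core with usable parts. By adding solutions, we find a solution in which each part occurs more often than in the core. Subtract the parts. The resulting multiset $w$ has the same support, and its effect is $-2\sum_i\langle p_i,b_i\rangle$.

For each type $p$, the $\mathsf{add}$ variables of $w$ form an integral flow in an acyclic graph on the counters. Its sinks are the occurrences of $\mathsf{end}$. Its sources are the occurrences of $\mathsf{new}(p)$, and two units at $b_i$ for each $i$ with $p_i=p$. Decompose the flow into paths. Each path becomes a vertex of type $p$, which owns the loose ends of its $\mathsf{add}$ steps. Give the loose end of each occurrence of $\mathsf{extra}(p,c,\kappa)$ to a vertex of type $p$ with final counter $c$. Such a vertex exists by the condition on $\nu$. The $2h$ additional sources give two copies of the core, and within each copy we insert the labels $\lambda_{ij}$. At every vertex, the capped sum of the contributions of its core edges and loose ends is now its final counter, which fits its type.

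The occurrences of $\mathsf{link}$ pair up all loose ends into labelled edges $e_1,\dots,e_q$. To remove loops and parallel edges, take $2q+1$ layers of the vertex set, indexed modulo $2q+1$. Keep the core edges inside each layer. If $e_j$ goes from $u$ to $v$ with label $\lambda$, then for every layer $s$ put $\lambda$ on the pair $((u,s),(v,s+j))$ and $\lambda^-$ on its reverse. The numbers $0,\pm1,\dots,\pm q$ are distinct modulo $2q+1$, so no ordered pair is labelled twice. Hence $(u,s)$ has one separate neighbour for each core edge and each loose end of $u$.

Interpret concept names and registers by the types, roles by the labels, and individual names in one copy of the core. By induction on subconcepts, each element satisfies exactly the subconcepts in its type. This is a finite model of $\cK$.
\end{proof}

\subsection{A local-global principle}

Let $\cS$ be any system and $y$ a variable. The \emph{quotient} $\cS/G_y$ has the $G_y$-orbits of $X$ as resources and the $G_y$-orbits of $Y$ as variables. The effect of an orbit $G_yz$ is obtained by summing the coefficients of $g(z)$ over each $G_y$-orbit of $X$, and $\nu(G_yz)=G_y\nu(z)$. By equivariance, neither depends on the representative $z$.

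\begin{definition}[Support]
A \emph{local solution at $y$} is a solution of $\cS/G_y$ that is positive on the orbit $\{y\}$. A set $Z\subseteq Y$ \emph{supports} $y$ if some local solution at $y$ is positive only on orbits that meet $Z$. The set $Z$ is \emph{self-supporting} if it supports each of its members.
\end{definition}

If $Z$ supports $y$, then so does every superset of $Z$, and so does some finite subset of $Z$. The existence of local solutions everywhere does not imply usability.

\begin{example}
Over $(\bQ,<)$, take resources $e_a$, variables $a$ with effect $e_a$, and variables $(a,b)$ with effect $e_b-2e_a$ for $a<b$. Let $\nu$ be the identity. There is no nonzero solution, since the largest value mentioned would get a positive coefficient. Yet every variable has a local solution. At $(a,b)$, for instance, choose $b<c<c'$ and give the orbits of $a$, $(a,b)$, $(b,c)$ and $(c,c')$ the weights $4,2,1,1$. Each local solution needs a variable with a larger value, so no finite nonempty set is self-supporting.
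\end{example}

The next theorem says that this is the only way in which local solutions can fail to give a global one.

\begin{theorem}[Local-global principle]\label{thm:lg}
Let $G$ be extremely amenable. A variable is usable iff it belongs to a finite self-supporting set.
\end{theorem}

\begin{proof}
The support of a solution is self-supporting: sum the solution over the $G_y$-orbits. For the converse, let $Z$ be finite and self-supporting, and let $y_0\in Z$. For each $y\in Z$, fix a local solution $n_y$ that uses only orbits meeting $Z$.

\smallskip\noindent\emph{Step 1: removing $\nu$.}
Let the integer $M$ exceed the total weight of every $n_y$. For each $z\in Y$, add a resource $e_z$ and a variable $z^\circ$ with effect $e_z$, and change the effect of $z$ to $g(z)+e_{\nu(z)}-Me_z$. Then replace $\nu$ by the identity. Any solution $w$ of the new system has $Mw(\nu(z))\geq w(z)$ for the old map $\nu$, so it restricts to a solution of the old system. Extend $n_y$ to the new orbits by
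\[
n_y(o^\circ)=M\,n_y(o)-\sum_{o':\,\nu(o')=o}n_y(o').
\]
This number is positive if $n_y(o)>0$, and zero otherwise. We obtain a local solution of the new system, both at $y$ and at $y^\circ$. Thus $Z\cup Z^\circ$ is self-supporting. So we may assume from now on that $\nu$ is the identity.

\smallskip\noindent\emph{Step 2: an invariant ordering.}
Suppose that $y_0$ is not usable, and put $V=\bZ^{(X)}$. Let $T$ be the set of nonempty sums of vectors $g(z)$ with $z\in Gy_0$. No such $z$ is usable, so the submonoid of $V$ generated by $g(Y)$ is disjoint from $-T$. By Zorn's lemma it lies in a maximal submonoid $P$ disjoint from $-T$.

We claim that $P\cup-P=V$. If $v,-v\notin P$, maximality gives $p+av=-t$ and $p'-bv=-t'$, with $p,p'\in P$, $t,t'\in T$ and integers $a,b\geq1$. Then $bp+ap'=-(bt+at')$ lies in $P\cap -T$, which is impossible.

Now consider all submonoids $P$ of $V$ such that
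\[
g(Y)\subseteq P,\qquad P\cap-T=\emptyset,\qquad P\cup-P=V .
\]
They form a nonempty, closed, $G$-invariant subset of the compact space $2^V$. The action is continuous because every vector has an open stabilizer. So one such $P$ is fixed by $G$. Write $v\leq v'$ if $v'-v\in P$. This is a $G$-invariant total preorder compatible with addition. All effects are nonnegative in it, and $g(y_0)$ is strictly positive.

\smallskip\noindent\emph{Step 3: measuring against the largest effect.}
Choose $y\in Z$ with $g(y)$ greatest; this is possible because $Z$ is finite. Then $g(y)>0$. Let $H$ be the subgroup of all $v$ with $-n\,g(y)\leq v\leq n\,g(y)$ for some $n\in\bN$. For $v\in H$ put
\[
\varphi(v)=\sup\{a/b\mid a,b\in\bZ,\ b\geq1,\ a\,g(y)\leq bv\}.
\]
As in any linearly ordered abelian group, here $V/(P\cap-P)$, this defines a monotone homomorphism $\varphi:H\to\bR$ with $\varphi(g(y))=1$. Since $G_y$ fixes $g(y)$ and preserves $\leq$, it preserves $H$ and $\varphi$.

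For each orbit $o$ used by $n_y$, choose $z_o\in o\cap Z$, and put
\[
u=\sum_o n_y(o)\,g(z_o).
\]
We have $0\leq g(z_o)\leq g(y)$, and $y$ is one of the $z_o$. Hence $u\in H$ and $\varphi(u)\geq1$. On the other hand, since $n_y$ is a local solution, the coefficients of $u$ sum to zero on every $G_y$-orbit of $X$.

\smallskip\noindent\emph{Step 4: an invariant character.}
An invariant extension of $\varphi$ to $V$ would give a contradiction, but the real-valued extensions need not form a compact space. We therefore pass to the circle. Define $\chi_0:H\to\bR/\bZ$ by
\[
\chi_0(v)=\frac{\varphi(v)}{2\varphi(u)}+\bZ .
\]
Since $\bR/\bZ$ is divisible, $\chi_0$ extends to a homomorphism on $V$. The extensions form a nonempty closed subset of the compact space $\mathrm{Hom}(V,\bR/\bZ)=(\bR/\bZ)^X$. The group $G_y$ acts continuously on this space, and it preserves the subset because it preserves $\chi_0$. By Theorem~\ref{thm:known}(2), $G_y$ fixes some extension $\chi$. Then $\chi$ is constant on each $G_y$-orbit of $X$, so $\chi(u)=0$. But $\chi(u)=\chi_0(u)=\frac12+\bZ$, a contradiction.
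\end{proof}

\subsection{Certificates}

Theorem~\ref{thm:lg} gives no bound on the size of a self-supporting set. We obtain a decision procedure from a dual condition.

\begin{definition}[Certificate]
A \emph{certificate} is a $G$-invariant set $U\subseteq Y$ with a $G$-invariant linear order $\preceq$ on $Y\setminus U$, such that no $y\notin U$ is supported by $U\cup\{z\notin U\mid z\preceq y\}$.
\end{definition}

\begin{lemma}\label{lem:cert}
In every certificate, $U$ contains all usable variables. In some certificate, $U$ is exactly the set of usable variables.
\end{lemma}

\begin{proof}
If a finite self-supporting set $Z$ were not contained in $U$, the greatest element of $Z\setminus U$ would violate the definition. This proves the first claim.

Now let $U$ be the set of usable variables. Every finite nonempty $F\subseteq Y\setminus U$ has a member not supported by $U\cup F$. Otherwise $F$, together with the supports of finitely many solutions, would be self-supporting, and Theorem~\ref{thm:lg} would give $F\subseteq U$. Make this member the greatest, remove it, and repeat. We obtain a linear order in which
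\begin{equation}\label{eq:F}
\text{no $y\in F$ is supported by $U\cup\{z\in F\mid z\preceq y\}$.}
\end{equation}
So the linear orders on $Y\setminus U$ that satisfy \eqref{eq:F} form a nonempty closed subset of the compact space of all linear orders on $Y\setminus U$. These subsets shrink as $F$ grows. Their intersection is therefore nonempty, compact and $G$-invariant, and it contains a $G$-invariant order. Since support is witnessed by finite subsets, this order gives a certificate.
\end{proof}

The $G_y$-orbits of $Y$ correspond to the $G$-orbits of $Gy\times Y$, and likewise for $X$. So the quotients of $\cS_\cK$ are finite and can be read off the table in (T3).

\begin{lemma}\label{lem:test}
Whether a $G_y$-invariant set supports $y$ can be tested in time polynomial in the size of $\cS/G_y$.
\end{lemma}

\begin{proof}
We use the elimination procedure familiar from \cite{LST05}. Start by allowing the orbits in the given set. Delete an orbit if its $\nu$-image is not allowed. Also delete it if it is zero in all nonnegative rational solutions of the equations that use only allowed orbits; this is tested by linear programming. Repeat until nothing changes. No solution within the given set uses a deleted orbit. A multiple of the sum of the final rational witnesses is a solution that uses all surviving orbits. So it suffices to check whether $\{y\}$ survives.
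\end{proof}

\subsection{A game for usability}

For deterministic bounds, we replace the guessing of a certificate by a game. A \emph{step} is a $G$-orbit of $Y\times Y$. Forgetting the labels gives its \emph{shape}, an orbit of $A^d\times A^d$. A \emph{realization} of a sequence $s_0s_1\cdots$ of shapes is a sequence of tuples with $(\bar a_t,\bar a_{t+1})\in s_t$ for all $t$. We call the sequence \emph{bounded} if some realization uses finitely many tuples, and \emph{recurrent} if in some realization a tuple occurs infinitely often. Bounded sequences are recurrent.

A sequence is realizable iff consecutive shapes agree on the orbit of their shared tuple, so realizability is $\omega$-regular. Recurrence is $\omega$-regular too. Take the B\"uchi automaton whose states are the orbits of $A^d\times A^d$. All states are initial, and the diagonal orbits are accepting. For every triple $(\bar b,\bar a,\bar a')$, it can move from the orbit of $(\bar b,\bar a)$ to that of $(\bar b,\bar a')$ while reading the orbit of $(\bar a,\bar a')$. A realization in which $\bar b$ recurs gives an accepting run. Conversely, given an accepting run, move the witnessing triples by elements of $G$, one after another, so that they share $\bar b$ and fit together. This gives a realization in which $\bar b$ recurs.

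Let $\Omega$ be a set of sequences of shapes. The \emph{$\Omega$-game} is played by Builder and Spoiler on the $G$-orbits of $Y$. At $Gy$, Builder offers a set of steps starting in $Gy$ such that
\[
\{z\mid (y,z)\text{ lies in an offered step}\}
\]
supports $y$. This condition does not depend on the representative $y$. If Builder has no such offer, she loses. Spoiler picks an offered step, and play continues at its target. Builder wins an infinite play if its sequence of shapes is in $\Omega$.

\begin{lemma}\label{lem:game}
Suppose that $\Omega$ contains all bounded sequences, and that all realizable sequences in $\Omega$ are recurrent. Then Builder wins the $\Omega$-game from $Gy$ iff $y$ is usable.
\end{lemma}

\begin{proof}
If $y$ is usable, it lies in a finite self-supporting set $Z$. Builder keeps a current element $y'\in Z$, initially $y$, and offers the orbits of the pairs $(y',z)$ with $z\in Z$. She then replaces $y'$ by some $z\in Z$ that matches Spoiler's choice. The resulting sequence is bounded.

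If $y$ is not usable, take a certificate with $y\notin U$. At an orbit $Gy'$ outside $U$, every offer includes the step of a pair $(y',z)$ with $z\notin U$ and $z\succ y'$. By invariance, all pairs in this step are strictly increasing. Spoiler always picks such a step. If the play is infinite, its sequence of shapes is realizable. Any realization, with the labels restored, is a strictly increasing sequence of variables, so no tuple occurs in it more than $|\Lambda|$ times. The sequence is not recurrent, and hence it is not in $\Omega$.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $\Omega$ be given by a deterministic parity automaton with $j$ priorities. Let $n$ bound the size of this automaton and the total size of the quotients $\cS/G_y$, one for each orbit $Gy$. Then the $\Omega$-game can be solved in time $n^{O(j)}$.
\end{lemma}

\begin{proof}
The product with the automaton is a finite parity game in which Builder has at most $n^2$ positions. We do not list her offers. For a set $W$ of her positions, let $\mathrm{Pre}(W)$ be the set of those with an offer all of whose steps lead into $W$. To test membership, take all steps that lead into $W$ and apply Lemma~\ref{lem:test}. Builder's winning region is given by the standard formula with $j$ nested fixpoints over $\mathrm{Pre}$ \cite{EJ91}. Evaluating it by iteration takes $n^{O(j)}$ applications of $\mathrm{Pre}$.
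\end{proof}

\subsection{A winning condition for the integers}

Let $\cK$ be over $\Zc$, and let $c_-$ and $c_+$ be its least and greatest constants, or $0$ if it has none. Let $A$ consist of the integers in $[c_-,c_+]$ and all rationals outside this interval. Equip $A$ with $<$ and the predicates for the integers in $[c_-,c_+]$. For this signature, $A$ and $\bZ$ have the same finite substructures. The group $G$ is isomorphic, as a topological group, to the stabilizer of a point in $\mathrm{Aut}(\bQ,<)$, so it is extremely amenable.

The orbit of a tuple is determined by its order type and by whether each entry is below $c_-$, above $c_+$, or equal to a given integer between them. For tuples of length polynomial in $|\cK|$, the table of orbits is therefore computable in exponential time.

Consider a sequence of shapes. A \emph{position} $(t,i)$ stands for entry $i$ of the tuple at time $t$. An \emph{ascending thread} is a finite or infinite sequence of positions $(t,i_t),(t+1,i_{t+1}),\dots$ along which, according to the shapes, the values never decrease. A move of the thread is \emph{strict} if the value changes. \emph{Descending} threads are defined dually. We use the following condition.

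\begin{description}
\item[$(\bigstar)$] No ascending or descending thread has infinitely many strict moves.
\end{description}

A B\"uchi automaton with $O(d)$ states can guess a thread that violates $(\bigstar)$. Hence $(\bigstar)$ is recognized by a deterministic parity automaton with $2^{O(d\log d)}$ states and $O(d)$ priorities \cite{Pit07}.

\begin{lemma}\label{lem:star}
Every bounded sequence satisfies $(\bigstar)$. Every realizable sequence that satisfies $(\bigstar)$ is recurrent.
\end{lemma}

\begin{proof}
The first claim is clear. The counterexamples to the second form an $\omega$-regular set, so if there is one, there is an ultimately periodic one. It thus suffices to show that every realizable, ultimately periodic sequence satisfying $(\bigstar)$ is bounded.

Fix a realization of such a sequence, and let the sequence have $n$ distinct suffixes. For a position $a$, let $\mathrm{up}(a)$ and $\mathrm{dn}(a)$ be the suprema of the numbers of strict moves in ascending and in descending threads from $a$. Both are at most $nd$. Otherwise two strict moves of one thread start in the same coordinate at times with equal suffixes, and repeating the segment between them violates $(\bigstar)$.

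A \emph{walk} is a finite nonempty sequence of positions with nondecreasing values, in which consecutive times differ by at most one. Its \emph{rank} is the largest value of $\mathrm{up}$ on it plus the largest value of $\mathrm{dn}$ on it. We show by induction on $r$ that a walk of rank at most $r$ takes fewer than $(d+1)^{r+1}$ values.

Let $t$ be the earliest time on the walk, and fix a position $a$ of the walk at time $t$. Delete all positions whose value the walk takes at time $t$. This deletes at most $d$ values and leaves at most $d+1$ contiguous pieces. Let $b$ be a position in one of the pieces, at time $t'>t$. Suppose that the piece comes after $a$. Then $a$, the first positions after $a$ at times $t+1,\dots,t'-1$, and $b$ form an ascending thread. It has a strict move because the values of $a$ and $b$ differ. So $\mathrm{up}(b)<\mathrm{up}(a)$. If the piece comes before $a$, reading the walk backwards gives $\mathrm{dn}(b)<\mathrm{dn}(a)$. Hence every piece has smaller rank than the walk, and there are no pieces when $r=0$. The number of values is at most
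\[
d+(d+1)\big((d+1)^r-1\big)<(d+1)^{r+1}.
\]

Let $\mathrm{ht}(a)$ be the largest number of values on a walk ending in $a$. We have shown that $1\leq\mathrm{ht}(a)<L$, where $L=(d+1)^{2nd+1}$. For positions at equal or adjacent times, equal values give equal heights, and a smaller value gives a smaller height. Now keep the values in $[c_-,c_+]$. Replace the value at $a$ by $c_++\mathrm{ht}(a)$ if it is above $c_+$, and by $c_--L+\mathrm{ht}(a)$ if it is below $c_-$. This preserves all shapes and uses finitely many values.
\end{proof}

\subsection{Deciding finite satisfiability}

\begin{theorem}\label{thm:main}
If $\cD$ has a Ramsey template, then finite satisfiability of $\DL(\cD)$ knowledge bases is decidable. If the template is exponential, in particular if it is finitely bounded and homogeneous, then the problem is in \coNEXP, and it is \EXP-complete for every fixed number of registers.
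\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:red} and~\ref{lem:cert}, $\cK$ has no finite model iff $\cS_\cK$ has a certificate $(U,\preceq)$ such that every core has a part outside $U$. A candidate is a set of orbits of $Y$ together with a set of orbits of $Y^2$, so there are finitely many. We check the order axioms on the orbits of $Y^3$, the support condition by Lemma~\ref{lem:test}, and the condition on cores orbit by orbit. This proves decidability. Only tuples of polynomial length and exponentially many labels are involved. For an exponential template, a candidate can thus be guessed and checked in exponential time.

If the number of registers is fixed, then so is $d$, and a fixed deterministic parity automaton recognizes the set $\Omega$ of recurrent sequences. Lemmas~\ref{lem:game} and~\ref{lem:solve} give the usable orbits in exponential time. It remains to go through the orbits of cores. For the lower bound, $\ALC$ with general TBoxes has the finite model property and is \EXP-hard \cite{Sch91}.
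\end{proof}

\begin{theorem}\label{thm:int}
Finite satisfiability of $\DL(\Zc)$ knowledge bases is \EXP-complete, with number restrictions and constants coded in binary.
\end{theorem}

\begin{proof}
Let $\Omega$ be defined by $(\bigstar)$. By Lemma~\ref{lem:star}, it meets the hypotheses of Lemma~\ref{lem:game}. In Lemma~\ref{lem:solve} we have $n=2^{\mathrm{poly}(|\cK|)}$ and $j=O(k)$. So the usable orbits are computed in exponential time, and we apply Lemma~\ref{lem:red} to the exponentially many orbits of cores. The lower bound is as before.
\end{proof}

\section{Beyond $\DL(\cD)$}

\paragraph{Long role paths}
The logic $\ALCP(\cD)$ of \cite{CT16,LOS20} extends $\ALC$ with functional roles and with concepts $\exists r_1\cdots r_n.\con{\Theta}$, where a term $S^ix$ refers to the element reached after $i$ edges. It has no inverse roles. The normal form of \cite{LOS20} is justified there on trees, and it can be adapted to finite models.

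\begin{proposition}
Finite satisfiability of $\ALCP(\cD)$ concepts w.r.t.\ general TBoxes reduces in polynomial time to finite satisfiability in $\DL(\cD)$. In particular, it is \EXP-complete for $\Zc$.
\end{proposition}

\begin{proof}
Express functionality by number restrictions. Let $\ell\geq1$ bound the path lengths. For each register $x=x^0$, add registers $x^1,\dots,x^\ell$. For each role name $r$ of the input and $1\leq j\leq\ell$, add the axiom $\top\sqsubseteq\forall r.\con{S^1x^j=S^0x^{j-1}}$. Replace $\exists r_1\cdots r_n.\con{\Theta}$ by $\exists r_1.\cdots\exists r_n.\con{\Theta'}$, where $\Theta'$ has $S^0x^{n-i}$ in place of $S^ix$. The two concepts agree in all models of the new axioms, so a finite model of the translation is one of the input.

Conversely, take a finite model $\cI$ of the input, and build an interpretation on $\Delta^{\ell+1}$. The tuple $(u_0,\dots,u_\ell)$ has the concept names of $u_0$, and stores $\beta(u_j,x)$ in $x^j$. Its $r$-successors are the tuples $(u,u_0,\dots,u_{\ell-1})$ with $(u_0,u)\in r^\cI$. The new axioms hold and functional roles stay functional. By induction, each tuple satisfies the same input concepts as its first entry. This is a finite model of the translation.
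\end{proof}

\paragraph{Transitive roles}
Theorems~\ref{thm:main} and~\ref{thm:int} extend to $\mathcal{SHIQ}$, provided that a role with a transitive subrole occurs in concepts only in the form $\exists R.C$. We use the usual elimination of transitivity \cite{Tob01}. For each subconcept $\exists R.C$ and each transitive subrole $R'$ of $R$, possibly $R$ itself, add $\exists R'.\exists R'.C\sqsubseteq\exists R'.C$, and then drop the transitivity axioms. In a model of the result, closing the roles under transitivity and the role inclusions changes neither the domain nor the extension of any original subconcept.

\paragraph{Linear programming with data}
Our method also decides membership in cones generated by finitely many orbits of vectors. For $(\bQ,<)$ and $d=1$, this is the nonnegative rational problem of \cite{HL18}.

\begin{corollary}
Let $\fA$ satisfy (T2) and (T3). Given $v_1,\dots,v_n,t\in\bZ^{(\Lambda\times A^d)}$, with their values specified up to $G$, it is decidable whether $t$ is a finite nonnegative rational combination of vectors $\gamma v_i$ with $\gamma\in G$.
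\end{corollary}

\begin{proof}
Let $\bar a_i$ list the values in $v_i$. Take a variable $(i,\gamma\bar a_i)$ with effect $\gamma v_i$ for each $i$ and $\gamma\in G$, and one more variable with effect $-t$. Let $\nu$ be the identity. After padding the tuples, this is a system for the pointwise stabilizer of the values in $t$. That group is extremely amenable by Theorem~\ref{thm:known}(2), and its orbits are computable from (T3). The answer is positive iff the last variable is usable. Lemmas~\ref{lem:cert} and~\ref{lem:test} decide this.
\end{proof}

\section{Conclusions}

Finite model reasoning in $\DL$ with comparisons across role edges is decidable for every concrete domain with a Ramsey template. For the integers with order and constants it is \EXP-complete, as it is without concrete values.

For general exponential templates and an unbounded number of registers, a gap remains between \EXP\ and \coNEXP. By Lemmas~\ref{lem:game} and~\ref{lem:solve}, it closes for a given domain once one can construct, in exponential time, a suitable deterministic parity automaton on words with polynomially many priorities. We make no claim about $\omega$-admissible domains that have no Ramsey template. Nominals are also outside our method, since the model construction takes several copies of every element.

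\begin{thebibliography}{99}
\small

\bibitem{BR22} F.~Baader and J.~Rydval. Using model theory to find decidable and tractable description logics with concrete domains. \emph{J. Autom. Reason.}, 66(3), 2022.

\bibitem{Bod15} M.~Bodirsky. Ramsey classes: examples and constructions. In \emph{Surveys in Combinatorics}. Cambridge University Press, 2015.

\bibitem{BPT13} M.~Bodirsky, M.~Pinsker, and T.~Tsankov. Decidability of definability. \emph{J. Symb. Log.}, 78(4), 2013.

\bibitem{Boj02} M.~Boja\'nczyk. Two-way alternating automata and finite models. In \emph{Proc. ICALP}, 2002.

\bibitem{BDK24} S.~Borgwardt, F.~De~Bortoli, and P.~Koopmann. The precise complexity of reasoning in $\ALC$ with $\omega$-admissible concrete domains. arXiv:2405.19096, 2024.

\bibitem{Cal96} D.~Calvanese. Finite model reasoning in description logics. In \emph{Proc. KR}, 1996.

\bibitem{CT16} C.~Carapelle and A.-Y.~Turhan. Description logics reasoning w.r.t.\ general TBoxes is decidable for concrete domains with the EHD-property. In \emph{Proc. ECAI}, 2016.

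\bibitem{DD07} S.~Demri and D.~D'Souza. An automata-theoretic approach to constraint LTL. \emph{Inf. Comput.}, 205(3), 2007.

\bibitem{DG26} S.~Demri and T.~Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.

\bibitem{DQ25} S.~Demri and K.~Quaas. Constraint automata on infinite data trees: from CTL($\bZ$)/CTL$^*$($\bZ$) to decision procedures. arXiv:2302.05327, 2023.

\bibitem{EJ91} E.~A.~Emerson and C.~S.~Jutla. Tree automata, mu-calculus and determinacy. In \emph{Proc. FOCS}, 1991.

\bibitem{GHL23} A.~Ghosh, P.~Hofman, and S.~Lasota. Orbit-finite linear programming. arXiv:2302.00802, 2023.

\bibitem{HL18} P.~Hofman and S.~Lasota. Linear equations with ordered data. arXiv:1802.06660, 2018.

\bibitem{KPT05} A.~S.~Kechris, V.~G.~Pestov, and S.~Todorcevic. Fra\"iss\'e limits, Ramsey theory, and topological dynamics of automorphism groups. \emph{Geom. Funct. Anal.}, 15(1), 2005.

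\bibitem{KKOT15} B.~Klin, E.~Kopczy\'nski, J.~Ochremiak, and S.~Toru\'nczyk. Locally finite constraint satisfaction problems. In \emph{Proc. LICS}, 2015.

\bibitem{LOS20} N.~Labai, M.~Ortiz, and M.~\v{S}imkus. An ExpTime upper bound for $\ALC$ with integers (extended version). arXiv:2006.02078, 2020.

\bibitem{Lutz02} C.~Lutz. Adding numbers to the $\mathcal{SHIQ}$ description logic: first results. In \emph{Proc. KR}, 2002.

\bibitem{LM07} C.~Lutz and M.~Mili\v{c}i\'c. A tableau algorithm for description logics with concrete domains and general TBoxes. \emph{J. Autom. Reason.}, 38, 2007.

\bibitem{LST05} C.~Lutz, U.~Sattler, and L.~Tendera. The complexity of finite model reasoning in description logics. \emph{Inf. Comput.}, 199, 2005.

\bibitem{PTW85} M.~Paoli, W.~T.~Trotter, and J.~W.~Walker. Graphs and orders in Ramsey theory and in dimension theory. In \emph{Graphs and Order}. Reidel, 1985.

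\bibitem{Pes98} V.~G.~Pestov. On free actions, minimal flows, and a problem by Ellis. \emph{Trans. Amer. Math. Soc.}, 350(10), 1998.

\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log. Methods Comput. Sci.}, 3(3), 2007.

\bibitem{PH07} I.~Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. \emph{J. Log. Comput.}, 17(1), 2007.

\bibitem{Sch91} K.~Schild. A correspondence theory for terminological logics: preliminary report. In \emph{Proc. IJCAI}, 1991.

\bibitem{Tob01} S.~Tobies. \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. PhD thesis, RWTH Aachen, 2001.

\end{thebibliography}

\end{document}
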